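# Learning Overcomplete Dictionaries with Arbitrary Supports in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study dictionary learning from samples $y=Ax$, where $A\in\mathbb R^{n\times m}$ is unknown and $x$ is $k$-sparse with independent symmetric nonzero values. Known efficient algorithms need the supports of $x$ to be at least partly random or weakly correlated. Awasthi and Vijayaraghavan (2018) asked whether the supports can be arbitrary. We answer this question affirmatively. For values bounded away from zero and infinity, we recover $A$ in polynomial time whenever each column is used with inverse-polynomial probability. The result covers random dictionaries with polynomially many columns up to sparsity $n^{1-\Omega(1)}$, and it tolerates an order-optimal fraction of corrupted samples. Only $\pm1$ values need a further condition on the supports, and without one the dictionary is not identifiable. For these values and mildly overcomplete dictionaries, we obtain exact recovery at sparsity $n/\mathrm{polylog}\,n$.

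## 1 Introduction

Dictionary learning seeks a collection of vectors, called atoms, such that every data point is a combination of a few of them. Algorithms with guarantees typically assume that the set of active atoms, called the support, is close to uniformly random [SWW12, AGM14, AAJ+14, AGMM15], or that any two atoms are rarely active together [BKS15, MSS16]. These assumptions exclude features that occur in groups, in hierarchies, or at very different frequencies.

Awasthi and Vijayaraghavan [AV18] initiated the study of arbitrary supports with random values. Their polynomial-time algorithm handles sparsity $\widetilde O(\sqrt n)$, provided that an inverse-polynomial fraction of the supports is still uniformly random. For $\pm1$ values, they also proved that polynomially many samples determine the dictionary at nearly linear sparsity when every triple of atoms co-occurs. That argument gives no efficient algorithm. This leaves their question open: *can a dictionary be learned in polynomial time when none of the supports is random?*

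The difficulty is that a large moment of $\langle u,y\rangle$ no longer indicates that $u$ is an atom. A direction spread over many co-occurring atoms looks Gaussian and can have larger moments than any atom. Such a direction, however, has a long tail, whereas the projection on an atom is essentially bounded. We therefore ask for one moment to be large and a much higher moment to be small. We show that a constant-degree sum-of-squares relaxation of this requirement isolates the most frequent remaining atoms. The central inequality is proved separately for each support, so it survives averaging over any support distribution.

**Informal main result.** Suppose that every atom is used with probability at least $q$ and that a fraction $\rho\le cq$ of the samples is corrupted. Under the assumptions of Section 2.3, Theorem 1 gives an algorithm with running time $\mathrm{poly}(n,m,1/q,1/\varepsilon)$ whose output satisfies, up to signs and order,

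$$
\max_j\|\widehat A_j-A_j\|\ \lesssim\ \underbrace{\varepsilon}_{\text{finite samples}}+\underbrace{\sqrt{\rho/q}}_{\text{corruption}} .
$$

No term depends on how the atoms co-occur.

**Contributions.**

- We give a constant-degree identifiability argument that holds for arbitrary supports (Lemma 1).
- We turn it into a robust polynomial-time algorithm (Theorem 1). Compared with the semirandom algorithm of [AV18], it needs no random supports. For random dictionaries it also raises the sparsity from $\widetilde O(\sqrt n)$ to $n^{1-\Omega(1)}$ (Corollary 1).
- For $\pm1$ values we obtain exact recovery at nearly linear sparsity, under a support condition weaker than co-occurrence of all triples (Theorem 2 and Corollary 2).

Appendix B discusses related work and the origin of the tools we use.

**Notation.** We write $A_j$ for a column of $A$, $A_T$ for the columns indexed by $T$, and $\|\cdot\|$ for the Euclidean or spectral norm. The $d$-th elementary symmetric polynomial is $e_d$. We assume $n\ge2$, $k\le m$ and $\varepsilon\in(0,1)$, and set $M:=mn/(q\varepsilon)$. "With high probability" means with probability $1-M^{-C'}$, where $C'$ can be made any constant by adjusting the other constants.

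## 2 Problem Formulation

We first describe the data, then the algorithm, and then the assumptions.

### 2.1 Dictionary Learning with Arbitrary Supports

**Data.** A support $S\subseteq[m]$ with $|S|\le k$ is drawn from an unknown distribution. Given $S$, the values $(x_j)_{j\in S}$ are i.i.d. from a law $\mathcal D$, and the other coordinates vanish. A clean sample is $y=Ax$. The learner receives i.i.d. samples from a distribution within total variation distance $\rho$ of the clean one. We write $q_j:=\mathbb P(j\in S)$.

**Goal.** Given $\mathcal D$ and the numerical parameters, recover the columns of $A$ up to signs and order. Flipping a column does not change the data distribution, so we choose signs freely in the analysis.

### 2.2 The Relaxation and the Algorithm

**Definition 1.** A *degree-$D$ solution* of a system of polynomial constraints $h=0$ and $h'\ge0$ is a linear functional $\widetilde{\mathbb E}$ on polynomials of degree at most $D$ such that

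$$
\widetilde{\mathbb E}1=1,\qquad \widetilde{\mathbb E}f^2\ge0,\qquad \widetilde{\mathbb E}[hf]=0,\qquad \widetilde{\mathbb E}[h'f^2]\ge0
$$

for all $f$ for which the degrees allow it.

For constant $D$, optimizing over solutions is a semidefinite program of polynomial size. As is customary, we count arithmetic operations and treat semidefinite programs and eigenvector computations as exact.

Fix a constant $\ell\ge1$, an even integer $r\ge\ell+4$, and $p:=r+1$. Let $\mu:=\mathbb E_{v\sim\mathcal D}v^{2p}$ and $g(z):=(z^3-z)^2$. The constants $L\ge2p$, $D$ and $\eta$ are fixed in the analysis.

The algorithm keeps estimates $\widehat A_j$ for a set $F$ of atoms already found, and a frequency level $w$. Given a batch $y_1,\dots,y_N$, introduce variables $u\in\mathbb R^n$ and $\beta\in\mathbb R^N$, and put $\widehat{\mathsf m}[f]:=\frac1N\sum_t\beta_tf(\langle u,y_t\rangle)$. The system $\mathcal P(w)$ is

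$$
\begin{aligned}
&\text{(P1)}&&\|u\|^2=1,\qquad\beta_t^2=\beta_t,\qquad\tfrac1N\textstyle\sum_t(1-\beta_t)\le\eta^2q,\\
&\text{(P2)}&&\widehat{\mathsf m}[z^{2r}]\le2w,\qquad\widehat{\mathsf m}[z^{2L}]\le2w,\\
&\text{(P3)}&&\widehat{\mathsf m}[z^{2p}]\ge(\mu-3\eta)w,\\
&\text{(P4)}&&\langle u,\widehat A_j\rangle^2\le\eta\quad\text{for }j\in F,\\
&\text{(P5)}&&\beta_t\,g(\langle u,y_t\rangle)\le\eta\quad\text{for all }t\quad\text{(only for }\pm1\text{ values)}.
\end{aligned}
$$

Start with $F=\emptyset$ and $w=1$. While $w\ge q/2$, run the following round on a fresh batch.

1. **Search.** Find a degree-$(D+2r)$ solution of $\mathcal P(w)$. If there is none, replace $w$ by $w/(1+\eta)$ and end the round.
2. **Rounding.** Extract a unit vector $z$ from the solution, as in Appendix F.1.
3. **Refinement.** Repeatedly decode the sign of the corresponding coefficient in fresh samples and robustly average the signed samples, as in Appendix F.2. Record the result as a new atom.

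### 2.3 Assumptions

**Assumption 1 (Values).** The law $\mathcal D$ is fixed, symmetric, and supported on $\{b\le|v|\le1\}$ for some $b>0$. It is scaled so that $1$ belongs to its support. We call it *Rademacher* if $|v|=1$ almost surely.

**Assumption 2 (Dictionary).** The columns of $A$ are unit vectors, and $\|A_T\|^2\le1.1$ whenever $|T|\le k+3$. Moreover, for some $\lambda\in(0,1)$,

$$
\lambda_{i,T}^2:=\sum_{j\in T\setminus\{i\}}\langle A_i,A_j\rangle^2\le\lambda^2\qquad\text{for all }i\text{ and all }|T|\le k .
$$

**Assumption 3 (Supports).** Every atom has $q_j\ge q$. If $\mathcal D$ is Rademacher, then in addition, for every set $Q$ of four atoms, the event $\mathcal E_Q:=\{|S\cap Q|\notin\{0,2\}\}$ has probability at least $q$.

Assumption 1 is the value model of [AV18] after rescaling. Assumption 2 follows from the restricted isometry property $\|A_T^\top A_T-I\|\le\lambda\le0.1$ for $|T|\le k+3$. Assumption 3 holds if every triple of atoms co-occurs with probability at least $q$.

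The second part of Assumption 3 cannot be dropped, because of the non-identifiability observed in [AV18]. Take $A=I_4$, Rademacher values, and a uniformly random pair as the support. Then $y$ is uniform on the 24 vectors $\pm A_i\pm A_j$ with $i\ne j$. A normalized $4\times4$ Hadamard matrix produces the same distribution.

Assumptions 1–3 are in force from now on.

## 3 Theoretical Guarantees

The analysis has three steps. Lemma 1 shows that every solution concentrates on new atoms. Lemma 2 shows that a rough estimate of one atom can be refined without knowing the others. Theorem 1 combines them. We first record the invariant that the algorithm maintains.

Let $R:=[m]\setminus F$ and $R_w:=\{j\in R:q_j\ge w/20\}$. Let $\lambda_0^2:=c_0/\log M$, where the constant $c_0\le\eta^2/2$ is chosen last, so that $\lambda_0\le\eta$. A state is *valid* if the following hold.

- **(V1)** Columns in $R$ have norm one, columns in $F$ have norm at most one, and $\|A_T\|^2\le6/5$ for $|T|\le k+3$.
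- **(V2)** $\|\widehat A_j-A_j\|\le\eta$ for $j\in F$.
- **(V3)** $q/2\le w\le1$, and $q_j\le(1+\eta)w$ for $j\in R$.
- **(V4)** Every $i\in R$ satisfies $\max_{|T|\le k}\lambda_{i,T}\le\lambda_0$, $\ \mathbb E\lambda_{i,S}^{2r}\le\eta^2w$, and $\sum_{j\in R\setminus\{i\}}|\langle A_i,A_j\rangle|^r\le\eta$.

The lemmas use the dictionary only through these conditions. They also assume that the batch is *good*, a concentration event defined in Appendix C.3. It holds with high probability when $N=M^{O(1)}$ and $\rho\le\eta^2q/2$.

**Lemma 1 (Identifiability).** *For every $\gamma>0$ there are $L$, $D$ and $\eta_0>0$, depending only on $\gamma$, $\mathcal D$ and $r$, with the following property. If $\eta\le\eta_0$, the state is valid and the batch is good, then every degree-$D$ solution of $\mathcal P(w)$ satisfies*

$$
\sum_{j\in R_w}\widetilde{\mathbb E}\langle u,A_j\rangle^{2p}\ge1-\gamma .
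$$

**Discussion.** For an actual unit vector $u$, this inequality forces $u$ to be close to one of the $\pm A_j$. The degree does not depend on $k$, on $m$, or on the support distribution. The proof is in Appendix E.

**Lemma 2 (Contraction).** *There is $C_1\ge1$, depending only on $\mathcal D$ and $r$, with the following property. Suppose that the state is valid, the batch is good, and $\eta$ is small enough. Let $i\in R_w$, let $z$ be a unit vector with $\|z-A_i\|\le1$, and let $\rho'\in[\rho,q/C_1]$ be at least $M^{-O(1)}$. With high probability, one refinement step returns a unit vector $z^+$ with*

$$
\|z^+-A_i\|\le C_1\left(\|z-A_i\|^2+\sqrt{\rho'/q}\right).
$$

**Discussion.** When the sign of $x_i$ is decoded correctly, the other atoms cancel in the signed average, whatever supports they belong to. The bias comes only from decoding mistakes, and these are controlled by the current error. The proof is in Appendix F.2.

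**Theorem 1 (Dictionary Recovery).** *There are $c,C>0$, depending only on $\mathcal D$ and $\ell$, such that the following holds. Suppose that*

$$
\lambda^2\le c/\log M,\qquad q\ge\lambda^{\ell},\qquad\rho\le cq .
$$

*Then the algorithm uses at most $M^C$ samples and operations. With probability at least $1-1/M$, it returns exactly $m$ vectors, which satisfy, up to signs and order,*

$$
\max_j\|\widehat A_j-A_j\|\le\varepsilon+C\sqrt{\rho/q}.
$$

**Discussion.** The tolerated corruption is optimal up to the constant $c$. Replacing an atom of frequency $q$ by any other vector moves the data distribution by at most $q$ in total variation. The proof is in Appendix F.3.

**Corollary 1.** *Fix $a>0$. Let $m$, $1/q$ and $1/\varepsilon$ be polynomial in $n$, and let $\rho\le cq$. For large $n$, the guarantee of Theorem 1 is attained in time polynomial in $n$ in each of the following cases:*

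1. *$|\langle A_i,A_j\rangle|\le n^{-a}$ for all $i\ne j$, and $k+3\le n^a/10$.*
2. *The columns are independent and uniform on the sphere, and $k\le n^{1-a}$. Here the guarantee holds with probability $1-o(1)$ over $A$.*

*Proof.* In the first case, Gershgorin's theorem gives Assumption 2 with $\lambda^2=n^{-a}$. In the second, the standard coherence and restricted isometry bounds for random matrices give it with $\lambda^2=O(k\log(mn)/n)$. In both cases $\lambda=n^{-\Omega(1)}$, so a constant $\ell$ suffices. ∎

**Key takeaway.** Randomness in the values is enough for efficient dictionary learning. Outside the Rademacher case, the support distribution enters the guarantee only through the frequency of its rarest atom.

## 4 Exact Recovery at Nearly Linear Sparsity

At sparsity $n/\mathrm{polylog}\,n$, the parameter $\lambda$ is only inverse polylogarithmic, so the condition $q\ge\lambda^\ell$ excludes rare atoms. Rademacher coefficients can be decoded exactly. We can then subtract the atoms already found, which removes this condition.

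**Theorem 2 (Exact Recovery).** *Let $\mathcal D$ be Rademacher, $\rho=0$ and $M_0:=mn/q$. There are $c,C>0$, depending only on $\ell$, such that if*

$$
\lambda^2\le c/\log M_0\qquad\text{and}\qquad\|A\|^2\le3\lambda^{-\ell},
$$

*then $A$ can be recovered exactly, up to signs and order, with probability at least $1-1/M_0$, using at most $M_0^C$ samples and operations.*

**Corollary 2.** *Let the values be Rademacher and $\rho=0$. Suppose that $\|A_T^\top A_T-I\|\le1/\log n$ for $|T|\le k+3$, that $\|A\|\le\mathrm{polylog}\,n$, and that every triple of atoms co-occurs with probability $n^{-O(1)}$. Then, for large $n$, the dictionary can be recovered exactly in polynomial time.*

**Discussion.** The corollary is Theorem 2 with $\lambda=1/\log n$. It gives an efficient counterpart of the identifiability theorem of [AV18] for dictionaries of polylogarithmic norm. These include random dictionaries with $m\le n\,\mathrm{polylog}\,n$ and $k\le cn/\log^3n$. The proof of Theorem 2 is in Appendix G.

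## 5 Conclusion and Future Work

We showed that overcomplete dictionaries can be learned in polynomial time from arbitrary supports. The result has three limitations. The exponent of the running time is a large constant that we have not computed. The value law is known and common to all atoms. Finally, at sparsity $n/\mathrm{polylog}\,n$ we handle polynomially rare atoms only for Rademacher values and dictionaries of polylogarithmic norm. We also do not know whether the error $\sqrt{\rho/q}$ is optimal.

# Appendix

## A Appendix Roadmap

Appendix B reviews related work, Appendix C collects the tools, and Appendix D outlines the argument. Appendix E proves Lemma 1. Appendix F proves Lemma 2 and Theorem 1, and Appendix G proves Theorem 2.

## B Related Work

**Random and weakly correlated supports.** Spielman, Wang and Wright [SWW12] recover square dictionaries. Overcomplete incoherent dictionaries are treated in [AGM14, AAJ+14, AGMM15], up to sparsity about $\sqrt n$. Sum-of-squares methods [BKS15, MSS16] reach higher sparsity and allow some dependence, but they need comparable coefficient moments and small mixed moments. They therefore exclude two atoms that always occur together. Local guarantees in the presence of outliers appear in [GJB15].

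**Arbitrary supports.** The closest work is [AV18], from which we take the model and the question. That paper also recognizes an atom from the distribution of its inner products with the samples, and recovers frequent atoms before rare ones. Its candidates are generated using the random part of the data. Our main new step is to replace that generation by a relaxation that is sound for every support distribution.

**Tools.** The selection variables $\beta_t$ come from robust estimation by sums of squares [HL18, KSS18]. Lemma 3 is a known dimension-free form of Pólya's theorem [PR01, dKLP06]. The rounding adapts the Gaussian contraction of [MSS16], with a spectral truncation in the spirit of [SS17]. Refinement by decoding and averaging goes back to [AGM14, AGMM15].

## C Technical Preliminaries

In Appendices C–F.2, an unsubscripted $C$ depends only on $\mathcal D$ and $r$, and subscripts indicate further dependence. We write

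$$
a_j:=\langle u,A_j\rangle^2,\qquad s_S:=\sum_{j\in S}a_j .
$$

### C.1 Sums of Squares

We write $f\preceq f'$ if $f'-f$ is a sum of squares of constant degree modulo the equalities in (P1). The relation $\succeq0$ is preserved by sums, averages and products. Solutions of large enough degree respect $\preceq$ and satisfy the Cauchy–Schwarz inequality. We use three further facts.

*Univariate inequalities.* A univariate polynomial that is nonnegative on $\mathbb R$ is a sum of squares. By the Markov–Lukács theorem, one that is nonnegative on $[0,B]$ is a sum of products of squares, $a$ and $B-a$. Condition (V1) gives $0\preceq a_j\preceq1$ and $\sum_{j\in T}a_j\preceq6/5$ for $|T|\le k+3$. Hence univariate inequalities on these intervals apply to $a_j$ and $s_S$.

*Reweighting.* If $f\succeq0$ and $\widetilde{\mathbb E}f>0$, then $\widetilde{\mathbb E}[f\,\cdot\,]/\widetilde{\mathbb E}f$ is again a solution, with degree smaller by a constant.

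*Tensor powers.* For $d\ge r$, (V4) and Gershgorin's theorem bound the norm of the Gram matrix of $\{A_j^{\otimes d}\}_{j\in R}$ by $1+\eta$. Therefore

$$
\sum_{j\in R}a_j^d\preceq1+\eta.\tag{1}
$$

**Lemma 3.** *Let $P$ be a polynomial of degree at most $d$, in any number of variables, with coefficients bounded by $H$. Let $B\ge1$, and suppose that $P\ge0$ on $\{t\ge0:\sum_jt_j\le B\}$. For every $\alpha>0$, the polynomial $P+\alpha$ is a nonnegative combination of products of $d'$ factors, each equal to some $t_j$ or to $B-\sum_jt_j$. Here $d'$ depends only on $d,H,B,\alpha$.*

*Proof.* Put $\pi_j=t_j/B$ and $\pi_0=1-\sum_jt_j/B$. Since the $\pi_j$ sum to one, we can write$$
P=\sum_{j_1,\dots,j_d}G(j_1,\dots,j_d)\,\pi_{j_1}\cdots\pi_{j_d},\qquad|G|\le H':=(d+1)HB^d .
$$

For a sequence $I$ of $d'\ge d$ indices, let $U(I)$ be the average of $G$ over ordered $d$-tuples of distinct positions of $I$. The average over all $d$-tuples of positions is the value of $P$ at a point of the simplex, so it is nonnegative. The two averages differ by at most $H'd^2/d'$, which is at most $\alpha$ for large $d'$. The identity $P+\alpha=\sum_I(U(I)+\alpha)\prod_e\pi_{I_e}$ finishes the proof. ∎

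### C.2 Moments and Cutoffs

For a finite nonnegative sequence $a$ and an even polynomial $f$, define

$$
\mathsf m_a[f]:=\mathbb Ef\Big(\sum_j\sqrt{a_j}\,v_j\Big),\qquad v_j\sim\mathcal D\text{ i.i.d.}
$$

This is a polynomial in $a$, with coefficients bounded independently of the length of $a$. By symmetry of $\mathcal D$, we have $\mathbb E[f(\langle u,y\rangle)\mid S]=\mathsf m_{a_S}[f]$. Let $\mathsf m[f]$ be its average over $S$. With $s=\sum_ja_j$, the multinomial expansion gives, coefficient by coefficient,

$$
b^{2d}s^d\le\mathsf m_a[z^{2d}]\le(2d-1)!!\,s^d.\tag{2}
$$

We use the cutoff $\chi_K(a):=\big(1-(1-5a/6)^K\big)^p$. It is divisible by $a^p$ and satisfies $0\le\chi_K(a)\le\min\{1,K^pa^r\}$ on $[0,6/5]$. As $K\to\infty$, it tends to one uniformly away from zero.

### C.3 Concentration and Robust Means

Couple the batch with clean samples $y_t^\circ=Ax_t$. The batch is *good* if the following hold.

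1. At most $\eta^2qN$ indices have $y_t\ne y_t^\circ$.
2. For every $d\le4L$, and for $\mathcal E$ the sure event or any $\mathcal E_Q$, the coefficient vector of $\frac1N\sum_t\mathbf 1_{\mathcal E}(t)\langle u,y_t^\circ\rangle^d$ is within $\ell_1$-distance $\eta^2q$ of its mean.
3. $|\langle A_i,y_t^\circ\rangle-x_{t,i}|\le\eta$ for all $t$ and all $i\in R$.

Since $\|y_t^\circ\|\le k$, Hoeffding's inequality gives the first two properties with high probability for $N=M^{O(1)}$. The third fails with probability at most $2Nm\,e^{-\eta^2/(2\lambda_0^2)}$, which is negligible for small $c_0$.

Let $\mathsf m^\circ[f]:=\frac1N\sum_tf(\langle u,y_t^\circ\rangle)$. Every monomial in $u$ has pseudo-expectation in $[-1,1]$. Thus replacing $\mathsf m^\circ[f]$ by $\mathsf m[f]$ under $\widetilde{\mathbb E}$ costs at most $C_f\eta^2q$.

We also use two published results.

*Gaussian series* [Tro12]. For symmetric $d\times d$ matrices $B_i$ and independent standard Gaussians $\xi_i$,

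$$
\mathbb P\Big(\big\|\textstyle\sum_i\xi_iB_i\big\|\ge t\Big)\le2d\exp\Big(-t^2\big/\big(2\big\|\sum_iB_i^2\big\|\big)\Big).
$$

*Robust means* [DKK+17, SCV18]. Suppose that a distribution on $\mathbb R^n$ has covariance at most $\sigma^2I$, and that $\rho'$ is below an absolute constant. From $\mathrm{poly}(n/\rho')$ samples of a distribution within total variation $\rho'$ of it, its mean can be estimated to error $O(\sigma\sqrt{\rho'})$ in polynomial time, with probability $9/10$. Repetition makes the failure probability exponentially small.

## D Proof Roadmap

**Removing the corruptions.** The error caused by dropped samples is bounded by the very moment that is being estimated. Absorbing it gives population versions of the constraints (Lemma 5).

**One support at a time.** Suppose that $\langle u,y\rangle$ is essentially bounded by one, given $S$. Then its $2p$-th moment is at most $\mu$ times the squared mass of the large correlations $\langle u,A_j\rangle$, $j\in S$. Equality requires a single correlation of size one or, for Rademacher values, two of size $1/2$ (Lemma 6).

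**Averaging.** Lemma 3 makes this a sum-of-squares inequality. A cutoff makes its error proportional to $w$, so it remains useful for rare atoms (Lemma 7).

**Identifying an atom.** The large correlations have total squared mass at most about one. Thus (P3) forces one correlation near one or, for Rademacher values, four near $1/2$. Assumption 3 excludes the second option.

The constants are fixed in the following order: $C_1$, then $\gamma$, then $L$ and $D$, then $\eta$, then the sample sizes, and finally $c_0$ and $c$.

## E Identifiability under Arbitrary Supports

Throughout, the state is valid and the batch is good. The degree $D$ is large and $\eta$ is small in terms of the constants chosen before them.

### E.1 From the Sample to the Population

**Lemma 4.** *Let $i\in R$, $u=A_i$ and $\beta_t=\mathbf 1\{y_t=y_t^\circ\}$. This point satisfies (P1), (P2), (P4) and (P5). If $q_i\ge w$, it also satisfies (P3).*

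*Proof.* Given $S$, the variable $\langle A_i,y\rangle-x_i$ is symmetric, independent of $x_i$, and sub-Gaussian with parameter $\lambda_{i,S}$. For $r\le d\le L$, condition (V4) therefore gives

$$
\big|\mathsf m[z^{2d}]-q_i\mathbb Ev^{2d}\big|\le C_L\big(q_i\lambda_0^2+\mathbb E\lambda_{i,S}^{2r}\big)\le C_L\eta^2w .
$$

Hence $\mathsf m^\circ[z^{2d}]\le2w$, which proves (P2). By Cauchy–Schwarz, dropping the corrupted indices reduces $\mathsf m^\circ[z^{2p}]$ by at most $(\eta^2q\cdot2w)^{1/2}\le2\eta w$. This proves (P3) when $q_i\ge w$.

Constraint (P4) follows from $|\langle A_i,\widehat A_j\rangle|\le2\eta$. Constraints (P1) and (P5) follow from the first and third properties of a good batch. ∎

**Lemma 5.** *Every solution of (P1)–(P2) satisfies*

$$
\Gamma:=\widetilde{\mathbb E}\,\mathbb E_Ss_S^r\le Cw.\tag{3}
$$

*Every solution of $\mathcal P(w)$ satisfies*

$$
\widetilde{\mathbb E}\,\mathsf m[z^{2L}]\le3w,\qquad\widetilde{\mathbb E}\,\mathsf m[z^{2p}]\ge(\mu-C\eta)w.\tag{4}
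$$

*In the Rademacher case it also satisfies, for every four-set $Q$,*

$$
\widetilde{\mathbb E}\,\mathsf m[z^{2r}g]\le C\eta w,\qquad\widetilde{\mathbb E}\,\mathbb E_S\big[\mathsf m_{a_S}[g]\mid\mathcal E_Q\big]\le C\eta.\tag{5}
$$

*Proof.* Put $\beta_t'=\beta_t\mathbf 1\{y_t=y_t^\circ\}$. Then $\widetilde{\mathbb E}\frac1N\sum_t(1-\beta_t')\le2\eta^2q$. For any polynomial $f$, expanding $(1-\beta_t'-\eta f)^2$ gives

$$
(1-\beta_t')f\preceq\frac{1-\beta_t'}{2\eta}+\frac\eta2f^2.\tag{6}
$$

Let $f$ be one of $z^{2r}$, $z^{2L}$ and $z^{2r}g$. Each is a square, and (2) gives $\mathsf m_{a_S}[f^2]\preceq C_fs_S^r$. Averaging (6) over the clean samples yields

$$
\widetilde{\mathbb E}\,\mathsf m[f]\le\widetilde{\mathbb E}\,\widehat{\mathsf m}[f]+C_f\,\eta\,(w+\Gamma).\tag{7}
$$

For $f=z^{2r}$, the left side is at least $b^{2r}\Gamma$. Absorbing the last term proves (3). Taking $f=z^{2L}$ then proves the first part of (4).

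For the second part, the same expansion bounds the contribution of the corrupted indices to $\widehat{\mathsf m}[z^{2p}]$ by $\eta q/2+(\eta/2)\widehat{\mathsf m}[z^{4p}]$. Since $z^{4p}\le z^{2r}+z^{2L}$, this has pseudo-expectation at most $3\eta w$. The other indices contribute at most $\mathsf m^\circ[z^{2p}]$. Now apply (P3).

Constraints (P5) and (P2) give $\widetilde{\mathbb E}\,\widehat{\mathsf m}[z^{2r}g]\le2\eta w$, so (7) proves the first part of (5). Finally, sum (6) with $f=g$ over only those clean samples that lie in $\mathcal E_Q$. Using (P5) and $\mathsf m_{a_S}[g^2]\preceq C$, we obtain

$$
\widetilde{\mathbb E}\,\mathbb E_S\big[\mathbf 1_{\mathcal E_Q}\mathsf m_{a_S}[g]\big]\le C\eta\big(\mathbb P(\mathcal E_Q)+q\big).
$$

Dividing by $\mathbb P(\mathcal E_Q)\ge q$ completes the proof. ∎

### E.2 Inequalities for a Single Support

In this subsection, $a$ is a finite sequence of nonnegative numbers with $s:=\sum_ja_j\le6/5$, and $Z:=\sum_j\sqrt{a_j}\,v_j$. For Rademacher values,

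$$
Z^3-Z=\sum_j\sqrt{a_j}\,(3s-2a_j-1)v_j+6\sum_{i<j<l}\sqrt{a_ia_ja_l}\;v_iv_jv_l .
$$

Orthogonality of the monomials then gives

$$
\mathsf m_a[g]=\sum_ja_j(3s-2a_j-1)^2+36\,e_3(a).\tag{8}
$$

**Lemma 6.** *Let $\alpha'\in(0,1)$. In each of the two cases below, all such sequences $a$ satisfy*

$$
\mathsf m_a[z^{2p}]/\mu\le\sum_j\psi(a_j)+\alpha'+\mathsf m_a[f].\tag{9}
$$

*(a) $\mathcal D$ is not Rademacher, $\psi(a)=\kappa a^p+(1-\kappa)a\chi_{K'}(a)$, and $f=\alpha'z^{2L}$. Here $\kappa\in(0,1)$ depends only on $\mathcal D$ and $p$, and $K',L$ are large enough in terms of $\alpha'$.*

*(b) $\mathcal D$ is Rademacher, $\psi$ is any polynomial that is nonnegative on $[0,6/5]$ with $\psi(1/4)\ge1/4$ and $\psi(1)\ge1$, and $f=C_{\psi,\alpha'}z^{2r}g$.*

*Proof.* By (2), the left side of (9) is at most a constant $C_0$.

**(a)** Since $|v|$ is not constant, Lyapunov's inequality is strict. Hence there is $\kappa\in(0,1)$ such that $\prod_i\mathbb Ev^{2d_i}\le(1-\kappa)\mu$ whenever $p=\sum_id_i$ has at least two positive parts. Let $Z'$ be defined like $Z$, but with Rademacher values. Comparing multinomial expansions gives

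$$
\mathsf m_a[z^{2p}]/\mu\le\kappa\sum_ja_j^p+(1-\kappa)\,\mathbb EZ'^{2p}.\tag{10}
$$

We may assume $\mathsf m_a[z^{2L}]\le H:=C_0/\alpha'$, since otherwise (9) is immediate. Fix $\delta\in(0,1)$. Choose $d$ with $(2d-1)!!\,(b^2\delta/2)^d>1+H$, and take $L\ge d$. Call an entry *small* if it is at most $a_0:=\delta/(2d)$, and *large* otherwise.

The small entries sum to at most $\delta$. If they did not, then $d!\,e_d(a)\ge(\delta/2)^d$, and so

$$
1+H\ge\mathsf m_a[z^{2d}]\ge(2d-1)!!\,b^{2d}\,d!\,e_d(a)>1+H .
$$

For $L$ large enough, the large entries satisfy $\sum\sqrt{a_j}\le1+\delta$. Indeed, there are at most $2/a_0$ of them. With probability at least $\frac12\mathbb P(v\ge1-\delta/3)^{2/a_0}>0$, all their values are at least $1-\delta/3$ and the small part of $Z$ is nonnegative. If the claim failed, then $Z\ge1+\delta/3$ on this event. For large $L$ this contradicts $\mathsf m_a[z^{2L}]\le H$.

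The large part of $Z'$ is therefore bounded by $1+\delta$, so its $2p$-th moment is at most $(1+\delta)^{2p-2}\sum_{\rm large}a_j$. The small part has $L^{2p}$-norm at most $C\sqrt\delta$. Choose $K'$ so that $\chi_{K'}\ge1-\delta$ on $[a_0,6/5]$. Minkowski's inequality gives

$$
\mathbb EZ'^{2p}\le\sum_ja_j\chi_{K'}(a_j)+C\sqrt\delta .
$$

Take $\delta$ with $C\sqrt\delta\le\alpha'$ and substitute into (10).

**(b)** It suffices to show that $\limsup\big(\mathsf m_a[z^{2p}]-\sum_j\psi(a_j)\big)\le0$ along any sequence of vectors $a$ with $\mathsf m_a[z^{2r}g]\to0$. For $t\in(0,1)$ we have $g\le t^2+t^{-2r}z^{2r}g$. Hence $\mathsf m_a[g]\to0$ as well.

Sort the entries in decreasing order, and pass to a subsequence on which $a_1$, $a_2$ and $s$ converge. Since

$$
6e_3(a)\ge s(s-a_1)(s-a_1-a_2),
$$

identity (8) shows that $s-a_1-a_2\to0$. It also shows that the limits satisfy $a_j(3s-2a_j-1)=0$ for $j=1,2$. Thus $(a_1,a_2)$ tends to $(0,0)$, $(1,0)$ or $(1/4,1/4)$. The moment $\mathsf m_a[z^{2p}]$ then tends to $0$, $1$ or $1/2$, respectively. The hypotheses on $\psi$ cover all three cases. ∎

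### E.3 Averaging over Supports

**Lemma 7.** *For every $\alpha\in(0,1)$ there is $\alpha'\in(0,\alpha]$ with the following property. Let $(\psi,f)$ be given by Lemma 6 for this $\alpha'$, with $\psi$ divisible by $a^p$. For large $D$ and small $\eta$, every solution of $\mathcal P(w)$ satisfies*

$$
\sum_{j\in R}\frac{q_j}{w}\,\widetilde{\mathbb E}\psi(a_j)\ge1-C\alpha.\tag{11}
$$

*Proof.* The function $s(1-\chi_K(s))$ tends to zero uniformly on $[0,6/5]$. By (2), we can therefore choose $K$ such that, with $\chi:=\chi_K(s_S)$,

$$
(1-\chi)\,\mathsf m_{a_S}[z^{2p}]/\mu\preceq\alpha s_S^r .
$$

Set $\alpha':=\alpha/K^p$. By Lemma 3, inequality (9) holds for $a_S$ in the order $\preceq$, with $2\alpha'$ in place of $\alpha'$. The degree does not depend on $S$. Multiply this inequality by $\chi$, use $\chi\preceq1$ and $\chi\preceq K^ps_S^r$, and add the previous display. This gives

$$
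\mathsf m_{a_S}[z^{2p}]/\mu\preceq\sum_{j\in S}\psi(a_j)+3\alpha s_S^r+\mathsf m_{a_S}[f].
$$

Average over $S$ and apply $\widetilde{\mathbb E}$. Lemma 5 yields $\sum_jq_j\widetilde{\mathbb E}\psi(a_j)\ge(1-C\alpha)w$.

It remains to discard the atoms in $F$. For these, (V2) gives $a_j\preceq2\langle u,\widehat A_j\rangle^2+2\eta^2$. Hence $\widetilde{\mathbb E}a_j^p\le4\eta\,\widetilde{\mathbb E}a_j^r$ by (P4). Since $\sum_jq_ja_j^r\preceq\mathbb E_Ss_S^r$, their total contribution is at most $C_\psi\eta\Gamma\le\alpha w$. ∎

### E.4 Proof of Lemma 1 for Non-Rademacher Values

Apply Lemma 7 with $\psi$ from Lemma 6(a). Put $t_j=\chi_{K'}(a_j)$ and $h=\sum_{j\in R}t_ja_j$. By (1), $\sum_{j\in R}t_j\preceq2K'^p$. Distinct atoms in $R$ have inner product at most $\eta$ in absolute value, so

$$
0\preceq\Big\|u-\sum_{j\in R}t_j\langle u,A_j\rangle A_j\Big\|^2\preceq1-2h+h+\eta\Big(\sum_{j\in R}t_j\Big)^2 .
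$$

Thus $h\preceq1+\alpha$ for small $\eta$. Substituting into (11) and using (V3), we obtain

$$
\sum_{j\in R}\frac{q_j}w\,\widetilde{\mathbb E}a_j^p\ge1-C\alpha .
$$

Let $X=\sum_{j\in R_w}\widetilde{\mathbb E}a_j^p$. By (1), the left side is at most $(1+\eta)X+(1+\eta-X)/20$. Hence $X\ge1-C\alpha$, and we choose $\alpha$ with $C\alpha\le\gamma$. ∎

### E.5 Proof of Lemma 1 for Rademacher Values

Take $L=2p$. Let $\theta(a)$ be the multiple of $a^{5p}(6/5-a)^{19p}$ with $\theta(1/4)=1$. Its unique maximum on $[0,6/5]$ is at $1/4$. Hence $\theta\le\vartheta$ outside $[0.24,0.26]$, for some $\vartheta<1$. By (1), $\sum_{j\in R}\theta(a_j)\preceq B$ for some $B\ge1$ depending only on $r$.

**No four correlations are near $1/2$.** Fix a four-set $Q\subseteq R$ and a support $S$ in $\mathcal E_Q$. Consider nonnegative numbers $(a_j)_{j\in S\cup Q}$ with sum at most $6/5$, and suppose that $a_j\in[0.24,0.26]$ for all $j\in Q$. There are two cases.

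- If $|S\cap Q|\ge3$, then (8) gives $\mathsf m_{a_S}[g]\ge36\cdot0.24^3$.
- If $S\cap Q=\{j\}$, then $s_S\le0.48$, so $3s_S-2a_j-1\le-0.04$. Then (8) gives $\mathsf m_{a_S}[g]\ge10^{-4}$.

Consequently, on the whole simplex and for every $J$,

$$
\prod_{j\in Q}\theta(a_j)^J\le\vartheta^J+10^4\,\mathsf m_{a_S}[g].
$$

Since $|S\cup Q|\le k+3$, Lemma 3 applies. Averaging over $S$ given $\mathcal E_Q$ and using (5), every solution of large enough degree satisfies $\widetilde{\mathbb E}\prod_{j\in Q}\theta(a_j)^J\le2\vartheta^J+C\eta$.

Apply this bound to the solution reweighted by $\prod_{j\in Q}\theta(a_j)$, and sum over $Q$. A set $Q$ of weight zero contributes zero, because $\theta(a_j)\preceq1$. With $t_j:=\theta(a_j)^{J+1}$ for $j\in R$, we obtain

$$
\widetilde{\mathbb E}\,e_4(t)\le(2\vartheta^J+C\eta)B^4.\tag{12}
$$

**Counting them.** For nonnegative numbers $t_j$ with $h:=\sum_jt_j\le B$, and for every integer $J'\ge1$,

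$$
h\le3.1+50B\,e_4(t)+B\sum_j(t_j/1.01)^{J'}.
$$

This is clear if $h\le3.1$ or some $t_j>1.01$. Otherwise $24e_4(t)\ge h(h-1.01)(h-2.02)(h-3.03)\ge0.48$, and it follows again.

Apply Lemma 3 to this inequality and substitute our polynomials $t_j$. Since $t_j\preceq1$, the last term is at most $B^2/1.01^{J'}$. Taking $J$ and $J'$ large and $\eta$ small, (12) gives

$$
\widetilde{\mathbb E}\sum_{j\in R}t_j\le3.2.\tag{13}
$$

**One correlation is near one.** Fix any $d\ge p$. Apply Lemma 7 with $\psi(a)=\theta(a)^{J+1}/4+a^d$ and $C\alpha\le0.01$. By (13), (1) and (V3),

$$
0.99\le(1+\eta)\Big(0.8+0.05+\sum_{j\in R_w}\widetilde{\mathbb E}a_j^d\Big).
$$

Thus every solution of large enough degree has $\sum_{j\in R_w}\widetilde{\mathbb E}a_j^d\ge0.1$.

Let $\Delta:=1+\eta-\sum_{j\in R_w}a_j^p$, so that $\Delta\succeq0$ by (1). If $\widetilde{\mathbb E}\Delta=0$, we are done. Otherwise, apply the last bound to the solution reweighted by $\Delta$:

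$$
0.1\,\widetilde{\mathbb E}\Delta\le\sum_{j\in R_w}\widetilde{\mathbb E}\big[a_j^d\Delta\big]\le\sum_{j\in R_w}\widetilde{\mathbb E}\big[a_j^d(1+\eta-a_j^p)\big]\le2\Big(\eta+\frac p{d-r}\Big).
$$

The final step uses (1) and the bound $a^{d-r}(1-a^p)\le p/(d-r)$ on $[0,1]$. Choosing $d$ large and then $\eta$ small gives $\widetilde{\mathbb E}\Delta\le\gamma$, which proves the lemma. ∎

## F Recovery of the Dictionary

### F.1 Rounding

Let $\widetilde{\mathbb E}$ be the solution found in the search step. Put $U=u^{\otimes r}$ and $\Sigma=\widetilde{\mathbb E}UU^\top$. For each power of two $\tau\in[1/(2m),4]$, let $\Pi$ be the projection onto the eigenvectors of $\Sigma$ with eigenvalue at most $\tau$. Define

$$
V:=\Pi U,\qquad T_\xi:=\widetilde{\mathbb E}\big[\langle\xi,V\rangle VV^\top\big].
$$

Draw a standard Gaussian vector $\xi$. Reshape the top eigenvector of $T_\xi$ into an $n\times n^{r-1}$ matrix, and take its top left singular vector as a candidate $z$. Repeat this $M^{O(1)}$ times for each $\tau$.

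The *score* of $z$ is the maximum of $\widetilde{\mathbb E}'\langle u,z\rangle^2$ over degree-$D$ solutions $\widetilde{\mathbb E}'$ of $\mathcal P(w)$. Return a candidate of highest score.

**Lemma 8.** *Under the conditions of Lemma 1, with $\gamma$ small and $\eta\le\gamma$, the returned vector is with high probability within $C\gamma^{1/8}$ of $\pm A_i$ for some $i\in R_w$.*

*Proof.* **Choosing a target.** Lemma 1 and (1) give $\sum_{j\in R_w}\widetilde{\mathbb E}[a_j^r(1-a_j)]\le2\gamma$. The indices in $R_w$ with $\widetilde{\mathbb E}a_j^r\ge1/(4m)$ contribute at least $1/2$ to $\sum_j\widetilde{\mathbb E}a_j^r$. Hence one of them satisfies

$$
\pi:=\widetilde{\mathbb E}a_j^r\ge\frac1{4m},\qquad\widetilde{\mathbb E}[a_j^r(1-a_j)]\le4\gamma\pi.\tag{14}
$$

Set $W=A_j^{\otimes r}$, $\omega=\langle W,U\rangle=a_j^{r/2}$, $U^\perp=U-\omega W$ and $\zeta^2=4r\gamma\le1$. Then $\|U^\perp\|^2=1-\omega^2$, $\widetilde{\mathbb E}\omega^2=\pi$, and

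$$
\widetilde{\mathbb E}[\omega^2(1-\omega^2)]\le\zeta^2\pi.\tag{15}
$$

Consider a threshold $\tau\in[2\pi,4\pi]$.

**The truncation preserves the target.** Let $e=(I-\Pi)W$ and $\nu^2=e^\top\Sigma e=e^\top\Sigma W$. Then $\nu^2\ge2\pi\|e\|^2$. Decompose

$$
\langle e,U\rangle\omega=\langle e,U\rangle\omega(1-\omega^2)+\langle e,U^\perp\rangle\omega^3+\|e\|^2\omega^4 .
$$

Cauchy–Schwarz and (15) give

$$
\nu^2\le\nu\zeta\sqrt\pi+\zeta\pi\|e\|+\pi\|e\|^2\le2\nu\zeta\sqrt\pi+\nu^2/2 .
$$

Thus $\nu\le4\zeta\sqrt\pi$ and $\|e\|\le3\zeta$.

**The signal.** For a unit vector $x$, put $x'=\Pi x$ and $X=\langle x',U\rangle$. Then $\widetilde{\mathbb E}X^4\le\widetilde{\mathbb E}X^2\le\tau$, and

$$
x^\top T_Wx=\widetilde{\mathbb E}[\omega X^2]-\widetilde{\mathbb E}[\langle e,U\rangle X^2].
$$

The second term is at most $\nu\sqrt\tau\le8\zeta\pi$ in absolute value. For the first, use the identity

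$$
X^2-\langle x',W\rangle^2\omega^2=\langle x',U^\perp\rangle\big(X+\langle x',W\rangle\omega\big).
$$

By Cauchy–Schwarz and (15), $\widetilde{\mathbb E}[\omega X^2]$ is within $3\zeta\pi$ of $\langle x',W\rangle^2\,\widetilde{\mathbb E}\omega^3$. Moreover, $\widetilde{\mathbb E}\omega^3\in[(1-\zeta^2)\pi,\pi]$ and $|\langle x',W\rangle^2-\langle x,W\rangle^2|\le6\zeta$. Altogether,

$$
\|T_W-\pi WW^\top\|\le18\zeta\pi .
$$

**The noise.** For a unit vector $x$ and any matrix $Y$,

$$
\langle Y,T_x\rangle\le\big(\widetilde{\mathbb E}\langle x,V\rangle^2\big)^{1/2}\big(\widetilde{\mathbb E}\|YV\|^2\big)^{1/2}\le\tau\|Y\|_F .
$$

The tensor $\widetilde{\mathbb E}V^{\otimes3}$ is symmetric. Hence, for any orthonormal basis $(h_i)$, we have $x^\top\sum_iT_{h_i}^2\,x=\|T_x\|_F^2\le\tau^2$.

Write $\xi=\xi_0W+\xi'$ with $\xi'\perp W$, and put $t_0=\sqrt{2\log(4n^r)}$. The Gaussian series bound gives $\|T_{\xi'}\|\le\tau t_0$ with probability at least $1/2$. Independently, $\xi_0\ge t_0/\zeta$ with probability at least $n^{-C_\gamma}$. When both events occur,

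$$
\|T_\xi/\xi_0-\pi WW^\top\|\le22\zeta\pi .
$$

The top eigenvector is then within $C\zeta$ of $\pm W$, so the candidate is within $C\zeta$ of $\pm A_j$. With high probability some repetition produces such a candidate. Reweighting $\widetilde{\mathbb E}$ by $a_j^r$ and using (14) shows that its score is at least $1-C\sqrt\gamma$.

**Every high score is correct.** Suppose that a degree-$D$ solution has $\widetilde{\mathbb E}'\langle u,z\rangle^2\ge1-C\sqrt\gamma$. Then $\widetilde{\mathbb E}'\langle u,z\rangle^{2p}\ge1-C\sqrt\gamma$, with a larger $C$. The matrix $\widetilde{\mathbb E}'[u^{\otimes p}(u^{\otimes p})^\top]$ is positive semidefinite with trace one. It is therefore within $C\gamma^{1/4}$ of $z^{\otimes p}(z^{\otimes p})^\top$ in trace norm.

Pair both matrices with $\sum_{i\in R_w}A_i^{\otimes p}(A_i^{\otimes p})^\top$, whose norm is at most $1+\eta$. Lemma 1 gives

$$
\sum_{i\in R_w}\langle z,A_i\rangle^{2p}\ge1-C\gamma^{1/4}.
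$$

Since $p=r+1$ and $\sum_{i\in R}\langle z,A_i\rangle^{2r}\le1+\eta$, some $i\in R_w$ has $\langle z,A_i\rangle^2\ge1-C\gamma^{1/4}$. ∎

### F.2 Refinement and Proof of Lemma 2

Given $z$, one refinement step proceeds as follows.

1. Find a degree-$D$ solution of (P1)–(P2) that minimizes $\widetilde{\mathbb E}\|u-z\|^2$, and put $\bar z=\widetilde{\mathbb E}u$.
2. Define the decoder $\phi(y)=\operatorname{sign}\langle\bar z,y\rangle\cdot\mathbf 1\{|\langle\bar z,y\rangle|>b/2\}$.
3. Robustly estimate the mean of $\phi(y)y$ from fresh samples, and normalize it to obtain $z^+$.

*Proof of Lemma 2.* By Lemma 4, $A_i$ is feasible in the first step. Hence $\Delta:=\bar z-A_i$ satisfies $\|\Delta\|\le2\|z-A_i\|$.

Jensen's inequality for the even powers $2$ and $r$ holds under $\widetilde{\mathbb E}$, so $\|A_S^\top\bar z\|^{2r}\le\widetilde{\mathbb E}s_S^r$. Apply (3) both to $\widetilde{\mathbb E}$ and to the point $A_i$. With $\sigma_S:=\|A_S^\top\Delta\|$, we get

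$$
\mathbb E\sigma_S^{2r}\le Cw,\qquad\sigma_S^2\le\tfrac65\|\Delta\|^2 .
$$

Let $\mathcal B$ be the event that $\phi(y)\ne\operatorname{sign}x_i$ for a clean sample. It requires $|\langle\Delta,y\rangle|\ge b/4$ or $|\langle A_i,y\rangle-x_i|\ge b/4$. Markov's inequality with (2), together with Hoeffding's inequality, gives

$$
\mathbb P(\mathcal B\mid S)\le C\sigma_S^{4p}+2e^{-b^2/(32\lambda_0^2)} .
$$

For small $c_0$, it follows that

$$
\mathbb E_S\sqrt{\mathbb P(\mathcal B\mid S)}\le Cw\|\Delta\|^2+w\rho'.\tag{16}
$$

Independence and symmetry of the values give

$$
\mathbb E[\operatorname{sign}(x_i)\,y]=q_i\,\mathbb E|v|\cdot A_i ,
$$

a vector of norm at least $bw/20$. Given $S$, every unit projection of $y$ has second and fourth moments at most $C$. By conditional Cauchy–Schwarz and (16), $\mathbb E[\phi(y)y]$ differs from this vector by at most $Cw(\|\Delta\|^2+\rho')$.

Next, $\phi(y)\ne0$ implies that $i\in S$ or that $\mathcal B$ occurs. The same estimates therefore bound the covariance of $\phi(y)y$ by $CwI$. Robust mean estimation adds an error of at most $C\sqrt{w\rho'}$. Normalizing and using $w\ge q/2$ proves the claim. ∎

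### F.3 Proof of Theorem 1

Choose $\gamma$ so that the distance in Lemma 8 is at most $1/(2C_1)$, and take $\eta\le1/C_1$. We may assume $\varepsilon\le\eta/2$, since this changes $M$ by at most a constant factor.

**Proposition 1.** *In a valid state with $\rho\le cq$, one round takes $M^{O(1)}$ samples and operations. With high probability, one of the following occurs:*

1. *The search fails, and $q_j<w$ for all $j\in R$.*
2. *The round returns a vector within $\varepsilon+2C_1\sqrt{\rho/q}$ of $\pm A_i$ for some $i\in R$.*

*Proof.* If the search fails, Lemma 4 gives the first conclusion. Otherwise, Lemma 8 gives a vector within $1/(2C_1)$ of an atom in $R_w$.

Apply Lemma 2 repeatedly with $\rho'=\rho+q(\varepsilon/4C_1)^2$. For small $c$ we have $C_1\sqrt{\rho'/q}\le1/(4C_1)$. The errors $d_t$ therefore stay below $1/(2C_1)$ and satisfy

$$
d_{t+1}\le d_t/2+C_1\sqrt{\rho'/q}.
$$

The second conclusion holds after $O(\log(1/\varepsilon))$ steps. ∎

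It remains to check that the state is always valid. Since $mq\le\sum_jq_j\le k$, splitting the columns into blocks of size $k$ gives

$$
\|A\|^2\le1.1\lceil m/k\rceil\le3/q\le3\lambda^{-\ell}.
$$

Consequently,

$$
\sum_{j\ne i}|\langle A_i,A_j\rangle|^r\le\lambda^{r-2}\|A\|^2\le3\lambda^2.\tag{17}
$$

Also $\mathbb E\lambda_{i,S}^{2r}\le\lambda^{2r}\le q\lambda^8$. Hence (V4) holds for small $c$. Condition (V1) follows from Assumption 2.

Conditions (V2) and (V3) hold initially. The first outcome of Proposition 1 preserves (V3) when $w$ is decreased. The second preserves (V2) when $c$ is small, and it finds a new atom.

There are therefore at most $m+O(\eta^{-1}\log(2/q))$ rounds. At termination, any remaining atom would have $q_j\le(1+\eta)w<q$, so none remains. A union bound over the rounds completes the proof. ∎

## G Proof of the Exact Recovery Guarantee

We maintain $\|\widehat A_j-A_j\|\le\xi$ for all $j\in F$, where $\xi=M_0^{-C_2}$ for a large constant $C_2$. Let $\mathrm{rd}$ denote rounding to the nearest integer.

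**Decoding.** Suppose that $\|z-A_j\|\le1/(8k)$. Since $\|y\|\le k$, we have $\mathrm{rd}\langle z,y\rangle=x_j$ unless $|\langle A_j,y\rangle-x_j|\ge1/4$. This exception has probability at most $2e^{-1/(32\lambda^2)}$. For small $c$, with high probability it occurs for no atom and for none of the $M_0^{O(1)}$ samples that we draw.

**Subtracting the known atoms.** Run each round on the residuals

$$
y-\sum_{j\in F}\mathrm{rd}\langle\widehat A_j,y\rangle\,\widehat A_j .
$$

Outside the exceptional event, these equal $A'x$, where $A_j'=A_j$ for $j\in R$ and $A_j'=A_j-\widehat A_j$ for $j\in F$. We may thus analyze the round on exact samples from $A'$. In (P4) we use the zero vector as the estimate of each column in $F$.

We check that this state is valid for the target accuracy $\varepsilon=\min\{\eta/2,1/(8k)\}$, for which $M=M_0^{O(1)}$. Condition (V1) holds because $\|A_T'\|^2\le1.1+m\xi^2$. Condition (V2) holds because $\xi\le\eta$. Condition (V3) is maintained as before.

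For $i\in R$, the quantities in (V4) for $A'$ satisfy

$$
(\lambda'_{i,S})^2\le\sum_{j\in S\cap R\setminus\{i\}}\langle A_i,A_j\rangle^2+m\xi^2 .
$$

The sum on the right is at most $\lambda^2$. By (V3), its mean is at most $2w\|A\|^2$. Hence $\lambda'_{i,S}\le\lambda_0$ and

$$
\mathbb E(\lambda'_{i,S})^{2r}\le2^r\big(2w\lambda^{2r-2}\|A\|^2+m\xi^2\big)\le\eta^2w
$$

for small $c$ and large $C_2$. The last part of (V4) follows from (17), which used only $\|A\|^2\le3\lambda^{-\ell}$. Proposition 1 therefore applies.

**Restoring the accuracy.** A successful round returns $z$ within $1/(8k)$ of a new atom $A_i$. Use $z$ to decode $x_i$ on fresh *original* samples. Since $\mathbb E[x_iy]=q_iA_i$, the normalized average of $x_iy$ over $M_0^{O(1)}$ samples is within $\xi$ of $A_i$ with high probability. Errors thus do not accumulate across rounds, and all atoms are found as in Appendix F.3.

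**Solving for the dictionary.** Draw a final batch $Y=AX$ of size $N=M_0^{O(1)}$ and decode all of $X$. With high probability, $XX^\top/N$ is within $q/2$ of $\operatorname{diag}(q_1,\dots,q_m)$ in spectral norm, so it is invertible. Then $A=YX^\top(XX^\top)^{-1}$ exactly. ∎
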